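# WHEN DO GOOD NEIGHBORHOODS MAKE A GOOD GRAPH? BAYESIAN VARIABLE SELECTION AND AN APPROXIMATE HAMMERSLEY–CLIFFORD THEOREM FOR GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

Bayesian variable selection can fit all the full conditional densities of a Gaussian vector with few predictors each, even when no regression coefficient is zero. The selected neighborhoods are then drawn as a graph $G$. We ask whether some Gaussian law that is Markov with respect to $G$ is close to the true law, in Kullback–Leibler divergence per variable. For standardized variables with conditional variances bounded below, the answer is governed by the bound $R$ on the $\ell_1$ norms of the regression coefficients. If $R<1$, accurate neighborhoods always give an accurate graph. If $R=1$, they need not, but it suffices to join all vertices at distance two. If $R>1$, no fixed distance suffices: after joining all vertices within distance $m$, the worst-case error is of exact order $m^{-2}$ as the error of the neighborhoods tends to zero. These results hold uniformly in the dimension and the degrees. We also give Gaussian laws for which Bayesian variable selection fits every conditional density at nearly the rate $n^{-1/2}$ and yet selects a graph that attains this worst case.

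**1. Introduction.** A common way to build a graphical model for $x=(x_1,\ldots,x_K)^T$ is to regress each variable on the others and join it to the predictors selected (Meinshausen and Bühlmann [16]; see also Dobra et al. [6]). When the true graph is sparse, the aim is to recover it. Jiang [12], Section 6, studied Bayesian variable selection (BVS) in the different situation where the true graph is complete but most effects are tiny. He showed that, if the ordered coefficients decay exponentially, all $K$ conditional densities can be fitted at a Hellinger rate close to $n^{-1/2}$. He then proposed to summarize these fits by a graph.

This proposal raises a question. The selected graph is not the true one, so its justification must be that it supports a good approximation to the true law. Does it?

If each variable were *exactly* independent of the rest given its neighbors, the Hammersley–Clifford theorem (Besag [1]) would say that the joint density factorizes over the graph. Here the independences hold only approximately, and the following example shows that this matters.

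EXAMPLE. Let $\mathcal L$ be the Laplacian of a 3-regular graph on $K$ vertices whose second adjacency eigenvalue is at most $2.9$. Let $x$ be centered Gaussian with precision matrix
$$20\mathcal L-I+(2/K)\mathbf 1\mathbf 1^T.$$
The eigenvalues of this matrix lie in $[1,120]$. Each regression has three coefficients near $20/59$, and all the others are of order $1/K$. The three neighbors of a variable reproduce its conditional density with Hellinger error $O(K^{-1/2})$.

However, deleting the tiny entries leaves a matrix with an eigenvalue near $-1$, and adjusting the remaining entries does not help. By (10) and Lemma 2 below, *every* Gaussian law that is Markov with respect to the graph is at Kullback–Leibler (KL) divergence at least $cK$ from the truth.

We determine when this failure can occur and how far the graph must be enlarged to remove it. We work with standardized Gaussian variables whose conditional variances are bounded below. The deciding quantity is the measure of sparseness used in [12], the $\ell_1$ norm of the regression coefficients, and its critical value is one. Above this value, joining vertices within distance $m$ leaves a worst-case error of order $m^{-2}$ per variable, in the limit of accurate neighborhoods. We also show that the failure occurs for the graph that BVS actually selects.

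Several lines of earlier work are related. Separately fitted conditionals are well known to be incompatible in general (Heckerman et al. [10]). Guillot and Rajaratnam [9] characterize when thresholding a matrix destroys positive definiteness. That concerns one particular sparse matrix, whereas our lower bounds apply to all matrices on the graph.

Kenig [14] studies which approximate conditional independences imply others. Her bounds for undirected graphs concern single independence statements and involve factors that can grow with the dimension. Kato and Brandão [13] prove an approximate Hammersley–Clifford theorem for quantum chains. Jayakumar et al. [11] show that a metastable state of a discrete model has nearly the conditionals of that model while being far from it.

Diagonal dominance is a familiar dividing line for Gaussian message passing, as is the discrepancy between a quadratic form on a graph and on its covers (Malioutov, Johnson and Willsky [15], Ruozzi and Tatikonda [17]). We use the duality of covariance selection (Dempster [5]), and the idea of localizing a matrix function by polynomial approximation (Demko, Moss and Smith [4]). We know of no earlier dimension-free bound of the present kind for arbitrary graphs, nor of the threshold or the rate $m^{-2}$.

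Section 2 fixes the framework. Sections 3 and 4 state the results, and Section 5 proves them.

**2. Notation and framework.** Let $P=N(0,\Sigma)$ be a nondegenerate law on $\mathbb R^K$, with precision matrix $\Theta=\Sigma^{-1}$. The regression of $x_j$ on the other variables has coefficients $\beta^*_{j|k}=-\Theta_{jk}/\Theta_{jj}$ and residual variance $v_j=1/\Theta_{jj}$. For $R>0$ and $\kappa>1$, let $\mathcal P(R,\kappa)$ be the class of such laws, of any dimension, with

$$\Sigma_{jj}=1,\qquad \sum_{k\ne j}|\beta^*_{j|k}|\le R,\qquad v_j\ge 1/\kappa\qquad\text{for all }j.\tag{1}$$

No upper bound on the eigenvalues of $\Sigma$ is assumed.

For a set $\gamma\not\ni j$, put
$$I_j(\gamma)=\tfrac12\ln\{\operatorname{var}(x_j\mid x_\gamma)/v_j\}.$$
This is the conditional mutual information between $x_j$ and the remaining variables, given $x_\gamma$. Let $G$ be an undirected graph on $\{1,\ldots,K\}$ with neighborhoods $N(j)$. Its *local error* is
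$$L(G)=\frac1K\sum_{j=1}^K I_j(N(j)).$$

A matrix is *supported on $G$* if its off-diagonal entries vanish outside the edges of $G$. The *global error* of $G$ is
$$D(G)=\frac1K\inf\{\mathrm{KL}(P\,\|\,N(0,\Omega^{-1})):\ \Omega\text{ positive definite and supported on }G\}.$$
Each of $L(G)$ and $D(G)$ vanishes exactly when $P$ is Markov with respect to $G$. Neither changes when the variables are rescaled. The power $G^m$ joins all vertices at distance at most $m$ in $G$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(R,\kappa)$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

**3. From local to global error.** We begin with upper bounds.

THEOREM 1. *Let $P\in\mathcal P(R,\kappa)$, and let $G$ be any graph.*

(i) *If $R<1$, then $D(G)\le C\,L(G)$.*

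(ii) *If $R=1$, then $D(G^2)\le C\,L(G)^{1/4}$.*

(iii) *For every $R$ and every integer $m\ge1$,*
$$D(G^m)\le C\{m^{-2}+3^mL(G)^{1/2}\}.\tag{2}$$

The next result shows that the enlargement of the graph in (ii) and the term $m^{-2}$ in (iii) cannot be avoided.

THEOREM 2. *Let $\kappa>1$.*

(i) *There is a sequence of laws in $\mathcal P(1,\kappa)$ and graphs $G$ with $L(G)\to0$ and $D(G)\ge c$.*

(ii) *Let $R>1$. For every $m\ge1$, there is a sequence of laws in $\mathcal P(R,\kappa)$ and graphs $G$ of maximal degree at most $Cm$, with $L(G)\to0$ and $D(G^m)\ge cm^{-2}$.*

To summarize, define the worst global error that is compatible with a vanishing local error,
$$\Psi_m=\lim_{\varepsilon\downarrow0}\ \sup\{D(G^m):P\in\mathcal P(R,\kappa),\ L(G)\le\varepsilon^2\}.$$

COROLLARY 1. *Let $\kappa>1$. If $R<1$, then $\Psi_m=0$ for all $m\ge1$. If $R=1$, then $\Psi_1>0$ and $\Psi_m=0$ for all $m\ge2$. If $R>1$, then $cm^{-2}\le\Psi_m\le Cm^{-2}$ for all $m\ge1$.*

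REMARK 1 (*Non-Gaussian approximations*). The lower bounds also hold if the infimum in $D$ is taken over all densities that factorize over the cliques of the graph with $P$-integrable log factors. See the proof of Lemma 2.

REMARK 2 (*The global Markov property*). In the examples for Theorem 2(ii), the eigenvalues of $\Theta$ stay in a compact subset of $(0,\infty)$ for fixed $m$. Also, $\Theta$ is a matrix supported on $G$ plus a matrix of rank one.

Suppose that $S$ separates $S_1$ from $S_2$ in $G$, and enlarge $S_1$ and $S_2$ so that the three sets form a partition with the same property. Given $x_S$, there is then at most one nonzero canonical correlation between $x_{S_1}$ and $x_{S_2}$, and it is bounded away from one. Thus *every* conditional independence displayed by $G$ fails by a bounded amount of mutual information, while every Markov law on $G$ is at divergence of order $K$.

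**4. Implications for Bayesian variable selection.** Suppose that, for each $j$, a normal linear regression $p_j$ of $x_j$ on a subset $x_{\gamma_j}$ has been fitted. As in [12], its error $h_j$ is defined by
$$h_j^2=\int\{p_j(x_j\mid x_{\gamma_j})^{1/2}-p^*(x_j\mid x_{-j})^{1/2}\}^2\,p^*(x_{-j})\,dx,$$
where $p^*$ denotes the true densities. The graph $G_\vee$ joins $j$ and $k$ if $k\in\gamma_j$ or $j\in\gamma_k$. The graph $G_\wedge$ joins them if both hold. Let
$$\Delta(s)=\max_j\min_{|\gamma|\le s}\sum_{k\notin\gamma\cup\{j\}}|\beta^*_{j|k}|.$$

PROPOSITION 1. *Let $P\in\mathcal P(R,\kappa)$.*

(i) *We have $L(G_\vee)\le CK^{-1}\sum_jh_j^2$.*

(ii) *For every integer $s\ge1$, we have $D(G_\vee)\le D(G_\wedge)\le C\{s\max_jh_j+\Delta(s)\}$.*

Part (i) turns any convergence rate for the fitted densities into the bounds of Theorem 1. Part (ii) justifies the graph in the setting of Theorem 3 of [12], where $\Delta(r_n)\le e^{-C'r_n}$ with $r_n\to\infty$ and $\max_jh_j\le n^{-(1-\xi)/2}$. If (1) holds and $r_nn^{-(1-\xi)/2}\to0$, both graphs have vanishing global error.

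We now show that this success comes from the tail condition and does not follow from the accuracy of the fitted densities. We use the prior of [12], Remark 3, separately for each of the $K$ regressions:

- The $K-1$ inclusion indicators are i.i.d. with mean $r_n/(K-1)$, conditioned on $|\gamma|\le\bar r_n$.
- The residual precision $\varphi$ has a fixed gamma distribution.
- Given these, $\beta_\gamma\sim N(0,\varphi^{-1}I)$.

The data are $n$ i.i.d. copies of $x$, and each $p_j$ is a draw from its posterior.

THEOREM 3. *Fix $R>1$, $\kappa>1$, $\alpha>1$ and integers $m,b\ge1$. Assume that $r_n\to\infty$ and $r_n\le\bar r_n\le(\ln n)^b$. There are laws $P_n\in\mathcal P(R,\kappa)$, with dimension of order $n^\alpha$, such that with probability tending to one,*
$$\max_jh_j\le n^{-1/2}(\ln n)^{b+2},\qquad cm^{-2}\le D(G_\vee^m)\le Cm^{-2}.$$
*The lower bound also holds for $G_\wedge^m$. The probability refers to both the data and the posterior draws.*

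**5. Proofs.** For a positive definite matrix $\Omega$, write
$$\mathcal K(\Omega)=2\,\mathrm{KL}(P\,\|\,N(0,\Omega^{-1}))=\operatorname{tr}(\Sigma\Omega)-K-\ln\det(\Sigma\Omega)=\sum_i\psi(\mu_i).$$
Here the $\mu_i$ are the eigenvalues of $\Sigma\Omega$, and $\psi(\mu)=\mu-1-\ln\mu\le(\mu-1)^2/\mu$.

Under (1), we have $1\le\Theta_{jj}\le\kappa$, and the absolute row sums of $\Theta$ are at most $\Lambda=(1+R)\kappa$. Taking $\Omega=I$ and using Hadamard's inequality gives, for every graph,
$$D(G)\le\tfrac12\ln\kappa.\tag{3}$$

We use two standard matrix inequalities (Bhatia [2]). First, the ordered eigenvalues of two symmetric matrices differ, in $\ell_2$ norm, by at most the Frobenius norm of the difference. The same holds for the singular values of arbitrary matrices. Second, $\operatorname{tr}(XY)\le\sum_is_i(X)s_i(Y)$, where the $s_i$ are the ordered singular values.

Let $T$ be obtained from $\Theta$ by deleting the off-diagonal entries outside $G$, and let $O=\Theta-T$. Then $T$ is symmetric and $\|T\|,\|\Theta\|\le\Lambda$. Put $\varepsilon=L(G)^{1/2}$.

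LEMMA 1. *There is a matrix $A$ supported on $G$, not necessarily symmetric, such that $e=\|(A-\Theta)\Sigma^{1/2}\|_F$ satisfies*
$$e^2\le2\kappa\varepsilon^2K,\qquad \|O\|_F^2+\|A-T\|_F^2=\|A-\Theta\|_F^2\le\Lambda e^2.\tag{4}$$

PROOF. Let $\theta_j$ be row $j$ of $\Theta$. Let $a_j$ be its projection, in the inner product $u^T\Sigma u'$, onto the vectors supported on $\Gamma=N(j)\cup\{j\}$. Since $\Sigma\theta_j$ is the $j$th unit vector, $a_j$ is row $j$ of $(\Sigma_{\Gamma\Gamma})^{-1}$ padded with zeros. Therefore
$$\|\Sigma^{1/2}(a_j-\theta_j)\|^2=\Theta_{jj}-a_{jj}=\Theta_{jj}\{1-e^{-2I_j(N(j))}\}\le2\kappa I_j(N(j)).\tag{5}$$
Let $A$ have rows $a_j$, and sum over $j$. The second claim holds because $O$ and $A-T$ have disjoint supports and $\|\Theta\|\le\Lambda$. □

PROOF OF THEOREM 1. *Part* (i). By diagonal dominance, $T$ and $\Theta$ are both $\succeq(1-R)I$. The eigenvalues of $\Sigma T$ are thus at least $(1-R)/\Lambda$, and
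$$\mathcal K(T)\le\frac{\Lambda}{1-R}\|\Sigma^{1/2}O\Sigma^{1/2}\|_F^2\le\frac{\Lambda}{(1-R)^3}\|O\|_F^2\le C\varepsilon^2K.$$

*Part* (ii). The case $\varepsilon=0$ is trivial, so by (3) we may assume $0<\varepsilon\le1$. Put $\tau=\varepsilon^{1/2}$. Let $W_0$ be diagonal with entries $\sum_k|O_{jk}|$, and put
$$W=W_0+\tau I,\qquad M=W+O,\qquad T_0=T-W_0.$$
The matrices $T_0$ and $W\pm O$ are diagonally dominant, hence positive semidefinite, and $T_0+M=\Theta+\tau I$. With $\hat O=A-T$, define
$$\Omega=T_0+(W+\hat O)^TW^{-1}(W+\hat O).$$
This matrix is positive semidefinite and supported on $G^2$. We bound $\mathcal K(\Omega+\tau I)$.

*The trace term.* Put $\tilde O=W^{-1/2}OW^{-1/2}$ and $Y=(I+\tilde O)^{1/2}W^{1/2}$. Then $\|\tilde O\|\le1$, and (4) gives $\|\tilde O\|_F\le\|O\|_F/\tau\le C\tau\sqrt K$. Moreover,
$$M=Y^TY,\qquad MW^{-1}M=M+Y^T\tilde OY.$$
The matrix $Y\Sigma Y^T$ has the same eigenvalues as $\Sigma^{1/2}M\Sigma^{1/2}$, which is $\preceq I+\tau\Sigma$. Hence
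$$\operatorname{tr}(\Sigma Y^T\tilde OY)\le\sum_is_i(\tilde O)\{1+\tau s_i(\Sigma)\}\le\sqrt K\|\tilde O\|_F+\tau K\le C\tau K.$$
It follows that $\|W^{-1/2}M\Sigma^{1/2}\|_F^2\le\operatorname{tr}(\Sigma M)+C\tau K\le CK$.

Since $W+\hat O-M=A-\Theta$, replacing $M$ by $W+\hat O$ changes this Frobenius norm by at most $e/\sqrt\tau\le C\tau\sqrt K$. Therefore
$$\operatorname{tr}(\Sigma\Omega)\le\operatorname{tr}\{\Sigma(T_0+M)\}+C\tau K\le K+C\tau K.\tag{6}$$

*The determinant term.* Expanding the product in $\Omega$ gives $\Omega\succeq\Theta-E$, where $E=O-\hat O-\hat O^T$. By (4), $\|E\|_F^2\le C\varepsilon^2K$. The ordered eigenvalues $\lambda_i$ of $\Theta$ and $\omega_i\ge0$ of $\Omega$ therefore satisfy $\sum_i(\lambda_i-\omega_i)_+^2\le C\varepsilon^2K$. Also,
$$\ln\frac{\lambda_i}{\omega_i+\tau}\le\frac{(\lambda_i-\omega_i-\tau)_+}{\tau}\le\frac{(\lambda_i-\omega_i)_+^2}{4\tau^2}.$$
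Thus $\ln\det\Theta-\ln\det(\Omega+\tau I)\le C\varepsilon K$. Together with (6), this gives $\mathcal K(\Omega+\tau I)\le C\tau K$, which proves (ii).

*Part* (iii). By (3), we may assume $m\ge2$ and $3^m\varepsilon\le1$. Put $k=\lfloor m/2\rfloor$ and $\delta=\sqrt\Lambda/k$.

*A polynomial square root.* With $\mathsf T_i$ denoting the Chebyshev polynomials,
$$|t|=\frac2\pi+\frac4\pi\sum_{i\ge1}\frac{(-1)^{i+1}}{4i^2-1}\mathsf T_{2i}(t),\qquad|t|\le1.$$
The terms with $i>k$ contribute at most $1/k$, and the absolute coefficients of $\mathsf T_{2i}$ sum to at most $6^i$. Truncate the series, set $t^2=\lambda/\Lambda$ and multiply by $\sqrt\Lambda$. This gives a polynomial $q(\lambda)=\sum_{i=0}^kc_i\lambda^i$ with
$$\sup_{0\le\lambda\le\Lambda}|q(\lambda)-\sqrt\lambda|\le\delta,\qquad\sum_i|c_i|\Lambda^i\le2\sqrt\Lambda\,6^k.\tag{7}$$

Let $f=q^2+\delta^2$. On $(0,\Lambda]$, we have $f(\lambda)\ge\lambda/2$ and $|\sqrt{f(\lambda)}-\sqrt\lambda|\le2\delta$. For $\mu\ge1/2$,
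$$\psi(\mu)=(\sqrt\mu-1)^2+2\psi(\sqrt\mu)\le4(\sqrt\mu-1)^2.$$
Hence $\psi(f(\lambda)/\lambda)\le16\delta^2/\lambda$. Summing over the eigenvalues of $\Theta$ yields
$$\mathcal K(f(\Theta))\le16\delta^2\operatorname{tr}\Sigma=16\Lambda K/k^2.\tag{8}$$

*Localizing the polynomial.* Put
$$F_0=q(\Theta),\qquad F=c_0I+\sum_{i=1}^kc_iT^{i-1}A.$$
The matrix $F$ is supported on $G^k$. We use both approximations to $\Theta$ because $A$ is accurate when multiplied by $\Sigma^{1/2}$, while $T$ has bounded operator norm. Indeed,
$$(T^{i-1}A-\Theta^i)\Sigma^{1/2}=T^{i-1}(A-\Theta)\Sigma^{1/2}+(T^{i-1}-\Theta^{i-1})\Theta^{1/2}.$$
By telescoping, $\|T^{i-1}-\Theta^{i-1}\|_F\le(i-1)\Lambda^{i-2}\|O\|_F$. So, by (4), the matrix in the last display has Frobenius norm at most $i\Lambda^{i-1}e$. By (7),
$$\|(F-F_0)\Sigma^{1/2}\|_F\le\zeta\sqrt K,\qquad\|F-F_0\|_F\le\zeta\sqrt{\Lambda K},\qquad\zeta=Ck6^k\varepsilon.\tag{9}$$
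Since $k^26^k\le C3^m$, both $\zeta$ and $\zeta/\delta$ are at most $C3^m\varepsilon\le C$.

*Comparing the two laws.* The matrix $\Omega=F^TF+\delta^2I$ is positive definite and supported on $G^m$. From $q(\lambda)^2\le2\lambda+2\delta^2$, we get $\|F_0\Sigma^{1/2}\|_F^2\le CK$. Then (9) gives
$$\operatorname{tr}(\Sigma\Omega)-\operatorname{tr}(\Sigma f(\Theta))\le C\zeta K.$$
The function $s\mapsto\ln(s^2+\delta^2)$ has Lipschitz constant $1/\delta$, so
$$\ln\det f(\Theta)-\ln\det\Omega\le\delta^{-1}\sum_i|s_i(F_0)-s_i(F)|\le\sqrt\Lambda\,\zeta K/\delta.$$
Adding these two bounds to (8) proves (2). □

The lower bounds rest on the following form of Dempster's duality [5].

LEMMA 2. *If a positive definite matrix $\Sigma'$ agrees with $\Sigma$ on the diagonal and on the edges of a graph $H$, then*
$$2K\,D(H)\ge\ln\det\Sigma'-\ln\det\Sigma.$$

PROOF. The laws $P$ and $P'=N(0,\Sigma')$ have the same marginals on every clique of $H$. Let $g$ be a density that factorizes over the cliques with $P$-integrable log factors, such as a Gaussian density with precision supported on $H$. Then
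$$E_P\ln g=E_{P'}\ln g\le E_{P'}\ln p',$$
where $p'$ is the density of $P'$. Thus $\mathrm{KL}(P\,\|\,g)$ is at least the entropy of $P'$ minus the entropy of $P$. □

The next lemma constructs the examples for $R>1$. Its last part allows a few spurious edges, as Theorem 3 requires.

LEMMA 3. *Let $R>1$, $\kappa>1$ and $m\ge1$. For every large even $N$, there are $P\in\mathcal P(R,\kappa)$ and a graph $G$ with the following properties.*

(a) *We have $N\le K\le Cm^2N$, and the degrees of $G$ are at most $Cm$.*

(b) *For fixed $m$ and $N\to\infty$, the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. The coefficients $\beta^*_{j|k}$ are bounded away from zero on the edges of $G$ and are $O(1/N)$ elsewhere. Also, $\max_jI_j(N(j))=O(1/N)$.*

(c) *If the edges of a graph $H$ that do not belong to $G$ have at most $N/2500$ endpoints in total, then $D(H^m)\ge cm^{-2}$.*

PROOF. *The base law.* For every large even $N$, there is a 3-regular graph $G_0$ on a set $V_0$ of $N$ vertices whose second adjacency eigenvalue is at most $2.9$ (Friedman [7], Bordenave [3]). Let $\mathcal L_0$ be its Laplacian. Let $z\sim N(0,\Sigma_0)$ have precision
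$$\Theta_0=20\mathcal L_0-I+(2/N)\mathbf 1\mathbf 1^T.$$
Then $I\preceq\Theta_0\preceq120I$ and $\Theta_0\mathbf 1=\mathbf 1$.

Let $U\subset V_0$ omit at most $N/250$ vertices. Let $Z_{uv}=1$ if $u,v\in U$ are at distance at most two in $G_0$, including $u=v$, and let $Z_{uv}=0$ otherwise. The row sums of $Z$ are at most $10$. For large $N$,
$$\operatorname{tr}(\Theta_0Z)\le20\,\mathbf 1_U^T\mathcal L_0\mathbf 1_U-|U|+20\le60|V_0\setminus U|-|U|+20\le-N/2.$$
Put $t=10^{-6}$ and
$$\Sigma_0'=\Sigma_0+t(\mathbf 1_U\mathbf 1_U^T-Z).$$
Then $\Sigma_0'$ agrees with $\Sigma_0$ on the diagonal and on $G_0^2$.

The matrix $\Theta_0^{1/2}Z\Theta_0^{1/2}$ has operator norm at most $1200$ and squared Frobenius norm at most $144000N$. Use $\Sigma_0'\succeq\Sigma_0-tZ$ and the inequality $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$. We find that $\Sigma_0'$ is positive definite and
$$\ln\det\Sigma_0'-\ln\det\Sigma_0\ge(t/2-144000t^2)N\ge3\cdot10^{-7}N.\tag{10}$$

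*Subdividing the edges.* Replace each edge of $G_0$ by a path of $m$ edges. This gives a graph $G_1$ with at most $2mN$ vertices and Laplacian $\mathcal L_1$. Let $w$ be centered Gaussian on its vertices, with precision
$$\Theta_1=20m\mathcal L_1-I_{V_0}+(2/N)\mathbf 1_{V_0}\mathbf 1_{V_0}^T,$$
where the last two terms are padded with zeros.

Complete the square along each path. This shows that $w_{V_0}$ has the law of $z$, and that at the $i$th point $a$ of the path from $u$ to $v$,
$$w_a=(1-i/m)z_u+(i/m)z_v+\xi_a.$$
Here the $\xi_a$ form discrete Brownian bridges, independent of $z$ and across paths, with variances $i(m-i)/(20m^2)$. In particular, $\operatorname{var}(w_a)\le2$. The absolute row sums of $\Theta_1$ are at most $123m$. Write $\mathrm{end}(a)=\{u,v\}$ for an interior point of a path, and $\mathrm{end}(a)=\{a\}$ for $a\in V_0$.

*Replacing vertices by clusters.* Let $\tau\in(0,1/2)$ and $B=\lceil123m/\tau^4\rceil$. With independent standard normal variables $g_{a,i}$ and their means $\bar g_a$ over $i$, put
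$$x_{a,i}=\tau w_a+g_{a,i}-\bar g_a,\qquad i=1,\ldots,B.$$
The precision of $x$ is
$$I\otimes(I_B-B^{-1}\mathbf 1\mathbf 1^T)+(\tau B)^{-2}\,\Theta_1\otimes\mathbf 1\mathbf 1^T.\tag{11}$$
The second term has absolute row sums at most $\tau^2$. So all variances and all diagonal precisions are $1+O(\tau^2)$, and the off-diagonal absolute row sums are at most $1+\tau^2$.

Choose $\tau$ small, depending only on $(R,\kappa)$. The standardized version of $x$ then belongs to $\mathcal P(R,\kappa)$. Since $L$ and $D$ are scale invariant, we continue to work with $x$ itself. Let $G$ join distinct vertices $(a,i)$ and $(a',i')$ when $a,a'$ are equal or adjacent in $G_1$. Property (a) follows.

*Checking* (b). We have $x=\Phi z+\eta$, where the row of $\Phi$ indexed by $(a,i)$ is supported on $\mathrm{end}(a)$. For fixed $m$, the matrix $\Phi$ has bounded absolute row and column sums. The vector $\eta$ is independent of $z$ and consists of independent blocks of bounded size and variance. Hence $\|\Sigma\|$ is bounded, and (11) bounds $\|\Theta\|$.

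The statements about the coefficients can be read from (11). The entries within a cluster are at most $-(1-\tau^2)/B$. Those between adjacent clusters are $-20m/(\tau B)^2+O(1/N)$, and all others are $O(1/N)$. In particular, the part of $\theta_j$ outside $N(j)\cup\{j\}$ has squared norm $O(1/N)$. The projection identity in (5) then gives $I_j(N(j))=O(1/N)$.

*Checking* (c). Let $X$ be the set of endpoints in (c). Let $U$ consist of the $v\in V_0$ such that no $(a,i)\in X$ has $a$ within $G_1$-distance $2m$ of $v$. Each element of $X$ excludes at most ten vertices, so (10) applies to this $U$. Put
$$\Sigma'=\Sigma+\Phi(\Sigma_0'-\Sigma_0)\Phi^T.$$
The vector $x$ is an invertible linear function of $z$, the bridges and the within-cluster contrasts. Replacing the covariance of $z$ by $\Sigma_0'$ gives $\Sigma'$. Therefore $\Sigma'$ is positive definite and $\det\Sigma'/\det\Sigma=\det\Sigma_0'/\det\Sigma_0$.

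Consider $(a,i)$ and $(a',i')$ at distance at most $m$ in $H$. If $\mathrm{end}(a)$ misses $U$, the row of $\Sigma'-\Sigma$ indexed by $(a,i)$ is zero.

Otherwise, no element of $X$ is within $G$-distance $m$ of $(a,i)$. The connecting path then uses only edges of $G$, so $a$ and $a'$ are within distance $m$ in $G_1$. Any $u\in\mathrm{end}(a)$ and $u'\in\mathrm{end}(a')$ are at distance less than $3m$ in $G_1$, hence at most two in $G_0$. At such pairs $\Sigma_0'-\Sigma_0$ vanishes.

Thus $\Sigma'$ agrees with $\Sigma$ on the diagonal and on $H^m$. Lemma 2 and (10) give $D(H^m)\ge cN/K\ge cm^{-2}$. □

PROOF OF THEOREM 2. Part (ii) is Lemma 3 with $H=G$.

For part (i), let all pairwise correlations equal $\rho=1-1/\kappa$. Thus $x_j=\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j$ with independent standard normal $g_0,\ldots,g_K$. We have $v_j\ge1-\rho$ and
$$\sum_k|\beta^*_{j|k}|=\frac{(K-1)\rho}{1+(K-2)\rho}<1,$$
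so $P\in\mathcal P(1,\kappa)$.

Let $G$ be the complete bipartite graph between $r=\lfloor\sqrt K\rfloor$ vertices and the other $K-r$. For $K\ge4$, every vertex has at least $r$ neighbors. Their average estimates $\sqrt\rho\,g_0$ with variance at most $(1-\rho)/r$. Hence $L(G)\le1/(2r)\to0$.

Let $\Sigma'$ be the correlation matrix of a one-factor model with loading $\rho^{1/4}$ on the small side and $\rho^{3/4}$ on the large side. It agrees with $\Sigma$ on $G$, and
$$\det\Sigma'\ge(1-\rho^{1/2})^r(1-\rho^{3/2})^{K-r},\qquad\det\Sigma=(1-\rho)^{K-1}\{1+(K-1)\rho\}.$$
By Lemma 2, $\liminf_{K\to\infty}D(G)\ge\frac12\ln\{(1-\rho^{3/2})/(1-\rho)\}>0$. □

PROOF OF PROPOSITION 1. Let $\sigma^2$ be the variance of $p_j$. Let $u$ be the mean squared difference between the fitted and true conditional means, so that $u\ge\operatorname{var}(x_j\mid x_{\gamma_j})-v_j$. Gaussian integration and the arithmetic–geometric mean inequality give
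$$(1-h_j^2/2)^2=\frac{2\sigma\sqrt{v_j}}{\sigma^2+v_j+u/2}\le\Big(1+\frac u{2v_j}\Big)^{-1/2}.$$
If $h_j\le1$, it follows that
$$I_j(\gamma_j)\le\frac u{2v_j}\le(1-h_j^2/2)^{-4}-1\le15h_j^2.$$
In all cases, $I_j(\gamma_j)\le\frac12\ln\kappa$. So $I_j(\gamma_j)\le Ch_j^2$. Enlarging a neighborhood can only decrease $I_j$, which proves (i).

For (ii), apply (5) with $\gamma_j$ in place of $N(j)$. It gives $|\Theta_{jk}|\le Ch_j$ for $k\notin\gamma_j\cup\{j\}$. By symmetry, every entry of the matrix $O$ associated with $G_\wedge$ is at most $C\max_jh_j$ in absolute value. Its absolute row sums are therefore at most $\bar w=Cs\max_jh_j+\kappa\Delta(s)$.

The matrix $\Omega=T+\bar wI=\Theta+(\bar wI-O)$ is supported on $G_\wedge$ and satisfies $\Theta\preceq\Omega\preceq\Theta+2\bar wI$. Hence $\mathcal K(\Omega)\le2\bar wK$. □

PROOF OF THEOREM 3. Take the law and graph of Lemma 3, with $N$ of order $n^\alpha$. Until the last paragraph, constants may also depend on $m$, $\alpha$, $b$ and the gamma prior, but not on $j$ or $n$.

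Fix $j$, and put $S=N(j)$ and $d=|S|$. Write $\vartheta=(\beta,\varphi)$, with $\beta$ padded by zeros, and let $\vartheta^*$ be the true value. Let $\pi$ be the prior, and put $\varepsilon_n^2=(\ln n)^{b+2}/n$. We adapt the testing argument of Ghosal, Ghosh and van der Vaart [8].

*The marginal likelihood.* Let $p_\vartheta$ be the joint density in which $x_{-j}$ has its true law and $x_j$ follows the regression $\vartheta$. For $\vartheta$ in a small fixed ball around $\vartheta^*$, Gaussian integration and Lemma 3(b) give
$$h_j^2\le\int p^{*2}/p_\vartheta-1\le C\|\vartheta-\vartheta^*\|^2.\tag{12}$$

Let $\mathcal B$ be the set on which $\gamma=S$ and $(\beta_S,\varphi)$ is within $n^{-1/2}$ of its true value. On $\mathcal B$ we have $\|\vartheta-\vartheta^*\|\le Cn^{-1/2}$, because $\|\beta^*_{S^c}\|=O(N^{-1/2})$. Also,
$$\pi(\mathcal B)\ge c\,\pi(\gamma=S)\,n^{-(d+1)/2},\qquad\pi(\gamma=S)\ge K^{-d}e^{-2r_n}.$$
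In particular, $\pi(\mathcal B)\ge e^{-o(n\varepsilon_n^2)}$.

Let $\mathcal E=\int\prod_{i=1}^n(p_\vartheta/p^*)(x^{(i)})\,d\pi$. By Jensen's inequality and (12), $E\{\pi(\mathcal B)/\mathcal E\}\le(1+C/n)^n\le C$. Thus, for all $t>0$,
$$\Pr\{\mathcal E<t\,\pi(\mathcal B)\}\le Ct.\tag{13}$$

*A test.* Reject if, for some set of at most $\bar r_n+d+1$ variables, the sample second moment matrix differs from the corresponding block of $\Sigma$ by more than $c_1\varepsilon_n$ in operator norm. We have $\bar r_n\ln K=o(n\varepsilon_n^2)$. A union bound over the sets and over nets of their unit spheres, with the $\chi^2$ tail bound, shows that the rejection probability under $P_n$ is at most $e^{-cn\varepsilon_n^2}$.

Now let $\|\vartheta-\vartheta^*\|>\varepsilon_n$ and $|\gamma|\le\bar r_n$. Under $p_\vartheta$, the regression of $x_j$ on $x_{\gamma\cup S}$ has parameter $\vartheta$. Under $P_n$, its parameter is within $O(N^{-1/2})=o(\varepsilon_n)$ of $\vartheta^*$, by Lemma 3(b). Near a well-conditioned covariance matrix, this parameter is a Lipschitz function of the matrix, with a constant free of the dimension. So, if $c_1$ is small enough, the two covariance matrices on $\{j\}\cup\gamma\cup S$ differ by at least $2c_1\varepsilon_n$ in some unit direction.

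Acceptance then forces the $\chi^2_n/n$ variable associated with that direction to differ from one by at least $c\varepsilon_n$. This has probability at most $2e^{-cn\varepsilon_n^2}$ under $p_\vartheta$, uniformly in $\vartheta$. Combine the test with (13), taking $t=e^{-c'n\varepsilon_n^2}$ for a small $c'$. By Fubini's theorem,
$$E\,\pi(\|\vartheta-\vartheta^*\|>\varepsilon_n\mid\text{data})\le e^{-cn\varepsilon_n^2}.\tag{14}$$
A union bound over $j$, together with (12), proves the bound on $\max_jh_j$.

*The selected neighborhoods.* Let $\mathcal C=\{\|\vartheta-\vartheta^*\|\le\varepsilon_n,\ \gamma\ne S\}$. For large $n$, Lemma 3(b) shows that $\gamma$ strictly contains $S$ on $\mathcal C$. Each extra variable multiplies the prior probability of the model by at most $2r_n/(K-1)$. Its coefficient must lie in an interval of prior probability at most $C\varepsilon_n$. Hence
$$\pi(\mathcal C)\le C\pi(\gamma=S)\,\varepsilon_n^{d+1}\sum_{i\ge1}\frac{(Cr_n\varepsilon_n)^i}{i!}\le C\pi(\mathcal B)\,(\sqrt n\,\varepsilon_n)^{d+1}r_n\varepsilon_n.$$
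By (13) and Fubini's theorem,
$$E\,\pi(\mathcal C\mid\text{data})\le Ct+\frac{\pi(\mathcal C)}{t\,\pi(\mathcal B)}.$$
Take $t=n^{-1/5}$ and use (14). This gives $\Pr\{\gamma_j\ne N(j)\}\le Cn^{-1/5}$.

*The selected graph.* The expected number of edges of $G_\vee$ outside $G$ is at most $C\bar r_nn^{-1/5}K=o(N)$. With probability tending to one, Lemma 3(c) therefore applies to $G_\vee$ and to its subgraph $G_\wedge$. This proves the lower bounds. The upper bound follows from Proposition 1(i) and (2), since $3^m\max_jh_j\to0$ in probability. The constants in both bounds depend only on $(R,\kappa)$. □

**6. Discussion.** Under (1), a graph assembled from accurate regressions always carries information about the joint law, in the sense of (2). Reading the graph itself as an approximate Markov model needs a further condition, such as $R<1$ or the tail condition in Proposition 1(ii). Effects that are negligible for every single regression may be what keeps the joint precision matrix positive definite. A method that selects variables for their predictive value has no reason to retain them, and in Theorem 3 BVS does not.

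Our results concern the best law supported on a graph. They do not claim that $G^m$ is the most economical repair, and its degrees may grow exponentially in $m$. The bound (2) is of optimal order when $m$ is at most a small multiple of $\ln\{1/L(G)\}$. We have not determined the optimal bound for larger $m$, or the best exponent in Theorem 1(ii). It would also be of interest to know what remains true without a lower bound on the conditional variances.
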